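# Model Selection Aggregation from Empirical Risks Alone: The Minimax Rate in Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax high-probability excess risk is determined for aggregation rules whose weights depend on the data only through the empirical risks of the candidate predictors. This class contains empirical risk minimization, exponential weights, and every $f$-divergence regularization of the expected empirical risk. For bounded regression with squared loss, $n$ observations, $M$ predictors and failure probability $\delta\le 1/100$, the rate is

$$
\min\left\{1,\ \frac{\log M}{n}+\min\left\{\frac{M\log(1/\delta)}{n},\ \sqrt{\frac{\log(1/\delta)}{n}}\right\}\right\},
$$

up to universal constants. For small dictionaries it is attained by reverse relative entropy regularization, which is thereby shown to be optimal among all estimators when $M$ is bounded. For large dictionaries it is attained by averaging Gibbs measures over temperatures. The risk of this average is bounded by its expected empirical risk plus a deviation term that does not depend on the dictionary. The lower bound holds for all randomized rules in the class and shows that the small-dictionary rate requires knowledge of $\delta$.

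## I. Introduction

Model selection aggregation asks for a combination of $M$ given predictors that performs nearly as well as the best of them [1], [2]. For bounded regression with squared loss, the optimal expected excess risk from $n$ observations is of order $\log(M)/n$. Selecting a single predictor, as empirical risk minimization (ERM) does, yields only $\sqrt{\log(M)/n}$, whereas progressive mixtures attain the optimal order [3], [4]. Whether a single Gibbs measure, also called the aggregate with exponential weights, attains it under random design was asked in [5]. This was recently answered in the affirmative in [6].

Guarantees in probability are more demanding. The excess risk of a mixture can be negative, so a small expectation does not make large values unlikely. Progressive mixtures are suboptimal in probability [7]. So are exponential weights, as shown for low temperatures in [5] and for fixed design in [8]. The optimal order $\log(M/\delta)/n$ at confidence $1-\delta$ is attained by the star algorithm [7], by preselection followed by ERM over a convex hull [9], by $Q$-aggregation [8], [10], and by Bernstein online aggregation [11].

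### A. Motivation

Each of the procedures that are optimal in probability uses more than the $M$ empirical risks. It needs empirical distances between predictors, risks of their mixtures, or losses on individual observations. ERM and exponential weights use one score per predictor, so they remain available when only validation scores are released. The same is true of the weights obtained by replacing relative entropy with another $f$-divergence [12], [13], [14].

The negative results above concern particular rules. They leave open whether the failure is due to the exponential form of the weights or to the information in the scores. In the first case, another regularizer could restore optimality. In the second, no regularizer could, and the size of the loss becomes the question. Without margin or Bernstein conditions, the best high-probability guarantee previously available in this class appears to be the ERM bound, of order $\sqrt{\log(M/\delta)/n}$. The available lower bound for the whole class is the one for unrestricted estimators. These bounds differ polynomially in $n$, even for $M=2$.

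### B. Contributions

This work closes the gap up to universal constants, simultaneously in $n$, $M$ and $\delta$ (Theorem 1). The characterization rests on three results.

First, reverse relative entropy regularization has excess risk $O(M\log(1/\delta)/n)$ with probability $1-\delta$ (Theorem 2). The form of its solution and its normalization identity are taken from [13], [14]. The cancellation of inverse weights by a logarithmic barrier is familiar from bandit problems [15], [16]. Here it is combined with a chaining argument over the predictors ordered by risk.

Second, an average of Gibbs measures over temperatures has excess risk $O(\log(M)/n+\sqrt{\log(1/\delta)/n})$, without knowledge of $\delta$ (Theorem 3). The proof draws on localized priors [17] and on PAC-Bayesian chaining [18]. Its new ingredient is a prior for each temperature that is localized around a draw from the preceding one. This makes the complexity terms telescope, so that no logarithmic factor is lost.

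Third, no rule based on the scores improves on the better of these two bounds by more than a constant factor (Theorem 4 and Lemma 2). The construction hides the best predictor among decoys whose scores have the same conditional distribution as its own.

## II. Preliminaries

### A. Notation

Logarithms are natural unless a base is shown, and $[M]=\{1,\dots,M\}$. The set of probability vectors on $[M]$ is $\triangle_M$. For a probability vector $p$ and a function $g$ on a finite set, $\langle p,g\rangle=\sum_j p_jg_j$. The relative entropy is $\mathsf D(p\|q)=\sum_j p_j\log(p_j/q_j)$. Throughout, $n\ge2$, $M\ge2$ and

$$
u=\log(1/\delta).
$$

### B. The Aggregation Problem

An *instance* consists of the law of a pair $(X,Y)\in\mathcal X\times[0,1]$ and a dictionary of measurable predictors $h_1,\dots,h_M:\mathcal X\to[0,1]$. The risk of a predictor $h$ is $\mathsf R(h)=\mathbb E(Y-h(X))^2$, and $\|h\|^2=\mathbb E\,h(X)^2$. Let $\ell_j(x,y)=(y-h_j(x))^2$. Given $n$ independent copies of $(X,Y)$, set

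$$
R_j=\mathsf R(h_j),\qquad L_j=\frac1n\sum_{i=1}^n\ell_j(X_i,Y_i),\qquad \xi_j=R_j-L_j .
$$

The vector $L=(L_1,\dots,L_M)$ is the *score vector*. For $w\in\triangle_M$, the aggregate $h_w=\sum_jw_jh_j$ has excess risk

$$
\mathcal E(w)=\mathsf R(h_w)-\min_{j\in[M]}R_j .
$$

**Definition 1 (Score-based rule).** A score-based rule is a Markov kernel from $[0,1]^M$ to $\triangle_M$. It receives $L$ and returns weights $w$. It may depend on $n$, $M$ and $\delta$, but not on the instance.

Allowing the rule to know the dictionary would not change the results. Every instance can be recoded with $\mathcal X=[0,1]^M$ and the coordinate functions as its dictionary.

**Definition 2 (Minimax excess risk in probability).** The quantity $\Psi(n,M,\delta)$ is the infimum of all $\varepsilon\ge0$ for which some score-based rule satisfies $\Pr(\mathcal E(w)>\varepsilon)\le\delta$ on every instance.

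## III. The Minimax Rate

**Theorem 1.** For all $n\ge2$, $M\ge2$ and $\delta\in(0,1/100]$,

$$
2^{-16}\,\psi\le\Psi(n,M,\delta)\le2^{14}\,\psi,\qquad
\psi=\min\left\{1,\ \frac{\log M}{n}+\min\left\{\frac{Mu}{n},\sqrt{\frac un}\right\}\right\}.
$$

*Proof:* See Appendix B. ∎

The constants have not been optimized. For fixed $\delta$, the theorem describes three regimes.

| Dictionary size | Best score-based rule | Best unrestricted estimator |
|---|---|---|
| $2\le M\le\sqrt n$ | $M/n$ | $\log(M)/n$ |
| $\sqrt n\le M\le e^{\sqrt n}$ | $1/\sqrt n$ | $\log(M)/n$ |
| $e^{\sqrt n}\le M\le e^n$ | $\log(M)/n$ | $\log(M)/n$ |

Thus, at fixed confidence, the scores suffice for the unrestricted rate exactly when $M$ is bounded or $\log M$ is at least of order $\sqrt n$. In the middle regime the rate does not depend on $M$, and it improves on the ERM rate by a factor $\sqrt{\log M}$.

## IV. Analysis of Two Optimal Rules

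### A. Reverse Relative Entropy

Let $Q$ be uniform on $[M]$ and let $\lambda>0$. The minimizer of $\langle w,L\rangle+\lambda\mathsf D(Q\|w)$ over $\triangle_M$ is [13], [14]

$$
w_j=\frac{\lambda}{M\,(N+L_j)},\qquad j\in[M], \tag{1}
$$

where $N>-\min_jL_j$ is chosen so that the weights sum to one. Such an $N$ exists and is unique, because the sum decreases continuously from infinity to zero on that range.

**Theorem 2.** Let $\delta\in(0,1/e]$ and $\lambda\ge2^{13}Mu/n$. On every instance, the weights in (1) satisfy

$$
\Pr\big(\mathcal E(w)\le2\lambda\big)\ge1-\delta .
$$

*Proof:* See Appendix C. ∎

The weights in (1) decay inversely with the score. A good predictor with an unlucky score therefore retains enough weight for the convexity of the loss to offset the error in the ranking. For bounded $M$, Theorem 2 gives the order $\log(1/\delta)/n$ of the procedures in [7], [10].

### B. Relative Entropy Averaged over Temperatures

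Let $Q\in\triangle_M$ now be any reference measure with full support. The Gibbs measure at inverse temperature $\beta\ge0$ is

$$
G_\beta(j)=\frac{Q_je^{-\beta L_j}}{\sum_kQ_ke^{-\beta L_k}} .
$$

Consider the weights

$$
w=\sum_{s=0}^\infty2^{-s-1}G_{\beta_s},\qquad \beta_s=2^{-s}b,\qquad b=\frac n{720}. \tag{2}
$$

This is a dyadic analogue of the progressive mixture [3] in which the cumulative loss of $h_j$ on the first $t$ observations is replaced by $tL_j$.

**Theorem 3.** Let $\delta\in(0,1)$ and let $w$ be given by (2). On every instance, with probability at least $1-\delta$,

$$
\mathsf R(h_w)\le\langle w,L\rangle+60\sqrt{\frac un}. \tag{3}
$$

Moreover, with probability at least $1-\delta$,

$$
\mathsf R(h_w)\le\min_{p\in\triangle_M}\left\{\langle p,R\rangle+\frac{720\,\mathsf D(p\|Q)}{n}\right\}+61\sqrt{\frac{\log(2/\delta)}{n}}. \tag{4}
$$

*Proof:* See Appendix D. ∎

The remainder in (3) involves neither $M$ nor $Q$. The individual Gibbs measures may overfit, but the variance of the predictors under the mixture pays for their overfitting.

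The lemma behind this statement compares consecutive temperatures. To state it, add an auxiliary index $0$ with $\ell_0\equiv0$ and $\xi_0=0$. For indices $j,k$ and probability vectors $\nu,\mu$ on $\{0,\dots,M\}$, let

$$
\rho_{jk}=\mathbb E\big(\ell_j(X,Y)-\ell_k(X,Y)\big)^2\le1,\qquad \rho(\nu,\mu)=\sum_{j,k}\nu_j\mu_k\rho_{jk}.
$$

A *prior* is a probability vector on $\{0,\dots,M\}$ that may depend on the instance but not on the sample.

**Lemma 1.** Let $0<\beta\le n/5$ and let $\pi$ be a prior. There are a prior $\pi'$ and a random variable $U$ with $\mathbb Ee^U\le1$ such that, for every sample and every probability vector $\nu$ on $\{0,\dots,M\}$,

$$
\langle G_\beta,\xi\rangle+\frac{3}{5\beta}\mathsf D(G_\beta\|\pi')
\le\langle\nu,\xi\rangle+\frac{6}{5\beta}\mathsf D(\nu\|\pi)+\frac{15\beta}{n}\rho(\nu,G_\beta)+\frac{3U}{5\beta}. \tag{5}
$$

*Proof:* See Appendix E. ∎

When $\nu=G_{\beta/2}$, the first two terms on the right of (5) have the form of the left-hand side at $\beta/2$. The inequality can therefore be iterated with no growth in the constants.

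## V. Limits of Score-Based Rules

**Theorem 4.** Let $\delta\in(0,1/100]$ and $a=\frac1{16}\sqrt{\min\{1,u/n\}}$. Suppose that a score-based rule satisfies

$$
\Pr\left(\mathcal E(w)\le\frac{(M-1)a^2}{64}\right)\ge\frac12 \tag{6}
$$

on every instance. Then there is an instance on which $\Pr(\mathcal E(w)\ge a/16)>\delta$.

*Proof:* See Appendix F. ∎

The theorem covers every regularizer, every reference measure, and every method of tuning them from the scores. Since (6) constrains only the median, it also shows that the dependence of $\lambda$ on $\delta$ in Theorem 2 is necessary.

**Corollary 1.** Let $C\ge1$ and $n>2^{34}C^3M^2$. No single score-based rule satisfies $\Pr(\mathcal E(w)>CM\log(1/\delta)/n)\le\delta$ on every instance for all $\delta\in(0,1/100]$.

*Proof:* For such a rule, the choice $\delta=1/100$ gives $\mathcal E(w)\le5CM/n$ with probability at least $1/2$. Now take $u=2^{18}C\le n$. Then $(M-1)a^2/64\ge2^{-15}Mu/n=8CM/n$, so (6) holds. By Theorem 4, on some instance $\mathcal E(w)\ge2^{-8}\sqrt{u/n}$ with probability greater than $e^{-u}$. The condition on $n$ gives $2^{-8}\sqrt{u/n}>CMu/n$, a contradiction. ∎

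The remaining term in Theorem 1 is the classical cost of aggregation [2]. A proof for the present bounded model is included for completeness.

**Lemma 2.** For $\delta\in(0,1/100]$, it holds that $\Psi(n,M,\delta)\ge\frac1{64}\min\{1,\log(M)/n\}$.

*Proof:* See Appendix G. ∎

## VI. Conclusions

The high-probability minimax rate of aggregation from empirical risks has been determined for all sample sizes and dictionary sizes. For a bounded number of predictors, the suboptimality of exponential weights is due to the regularizer, and reversing the relative entropy removes it. As the dictionary grows, the scores themselves become the obstacle. The resulting cost increases linearly in $M$ until it reaches $\sqrt{\log(1/\delta)/n}$, and averaging over temperatures prevents it from increasing further.

The lower bound concerns convex weights that do not vary with the input. Whether signed or input-dependent combinations can extract more from the same scores is not addressed here.

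## Appendix A: Preliminaries

The facts in this appendix are standard. Expanding the square gives, for all $w\in\triangle_M$,

$$
\mathsf R(h_w)=\langle w,R\rangle-V(w),\qquad V(w)=\sum_jw_j\|h_j-h_w\|^2 . \tag{7}
$$

Since $|\ell_j-\ell_k|\le2|h_j-h_k|$ pointwise,

$$
\rho_{jk}\le4\|h_j-h_k\|^2,\qquad j,k\in[M]. \tag{8}
$$

For probability vectors $p,q$ and a function $g$ on a finite set, the Donsker–Varadhan inequality states that

$$
\langle p,g\rangle\le\mathsf D(p\|q)+\log\langle q,e^g\rangle . \tag{9}
$$

**Lemma 3.** For $j,k\in\{0,\dots,M\}$ and $0<t\le n$,

$$
\mathbb E\exp\left(t(\xi_k-\xi_j)-\frac{t^2\rho_{jk}}{n}\right)\le1 . \tag{10}
$$

For $j,k\in[M]$ and $x>0$, with probability at least $1-e^{-x}$,

$$
\xi_k-\xi_j\le4\|h_j-h_k\|\sqrt{\frac xn}+\frac xn . \tag{11}
$$

*Proof:* Let $Z=\ell_k(X,Y)-\ell_j(X,Y)\in[-1,1]$ and $\theta=t/n$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{-\theta Z}\le\exp(-\theta\,\mathbb EZ+\theta^2\rho_{jk})$. Independence of the observations yields (10).

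By Markov's inequality, $\xi_k-\xi_j\le t\rho_{jk}/n+x/t$ with probability at least $1-e^{-x}$. Take $t=\sqrt{nx/\rho_{jk}}$ if $\rho_{jk}\ge x/n$, and $t=n$ otherwise. In both cases the bound is at most $2\sqrt{\rho_{jk}x/n}+x/n$, and (8) gives (11). ∎

## Appendix B: Proof of Theorem 1

The excess risk never exceeds one, so $\Psi\le1$. Theorem 2 with $\lambda=2^{13}Mu/n$ gives $\Psi\le2^{14}Mu/n$. In (4), take $Q$ uniform and $p$ concentrated on a best predictor. Since $\log(2/\delta)\le2u$, this gives

$$
\Psi\le\frac{720\log M}{n}+87\sqrt{\frac un}.
$$

The three bounds together imply $\Psi\le2^{14}\psi$.

For the converse, let $a$ be as in Theorem 4. Suppose that a rule satisfies $\Pr(\mathcal E(w)>\varepsilon)\le\delta$ on every instance, with $\varepsilon<\min\{(M-1)a^2/64,\ a/16\}$. This rule satisfies (6) and violates the conclusion of Theorem 4. Hence, using $M-1\ge M/2$,

$$
\Psi\ge\min\left\{\frac{(M-1)a^2}{64},\frac a{16}\right\}\ge2^{-15}\min\left\{1,\frac{Mu}{n},\sqrt{\frac un}\right\}.
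$$

Combining this with Lemma 2 gives $\psi\le(64+2^{15})\Psi\le2^{16}\Psi$. ∎

## Appendix C: Proof of Theorem 2

The rule (1) is equivariant under permutations, so assume that $R_1\le\dots\le R_M$. Write $V=V(w)$ and $\gamma=Mu/(n\lambda)\le2^{-13}$. The argument has three steps.

*Step 1: A concentration event.* Let $x_k=u+3\log k$. Apply (11) to every ordered pair $i\ne j$ with $x=x_{\max\{i,j\}}$. The total failure probability is at most

$$
\delta\sum_{k\ge2}\frac{2(k-1)}{k^3}=2\delta\,\big(\zeta(2)-\zeta(3)\big)<\delta ,
$$

where $\zeta$ is the Riemann zeta function. The rest of the proof takes place on the complementary event. Let $r_j=\|h_j-h_w\|$. By the triangle inequality, for every $k\ge1$ and all $i,j\le\min\{k,M\}$,

$$
\xi_j-\xi_i\le4(r_i+r_j)\sqrt{\frac{x_k}{n}}+\frac{x_k}{n}. \tag{12}
$$

*Step 2: The mass of the best $k$ predictors.* Let $W_k=w_1+\dots+w_k$, and let $w^{(k)}$ be $w$ conditioned on $[k]$. Summing $w_j(N+L_j)=\lambda/M$ over $j\le k$ gives

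$$
\frac{k\lambda}{MW_k}=N+\langle w^{(k)},L\rangle .
$$

For $k=M$, this is the normalization identity $\lambda=N+\langle w,L\rangle$ of [13], [14]. Subtracting it and using $L=R-\xi$ yields

$$
\frac{k\lambda}{MW_k}=\lambda+\langle w^{(k)}-w,R\rangle+\langle w-w^{(k)},\xi\rangle . \tag{13}
$$

The ordering of the risks implies $\langle w^{(k)}-w,R\rangle\le0$.

Let $S=\lceil\log_2M\rceil$ and $k_s=\min\{2^s,M\}$ for $0\le s\le S$. Define

$$
\Gamma=\max_{0\le s\le S}\langle w-w^{(k_s)},\xi\rangle ,
$$

which is nonnegative because $w^{(k_S)}=w$. The Cauchy–Schwarz inequality and (13) give

$$
\langle w^{(k_s)},r\rangle^2\le\frac{V}{W_{k_s}}\le\frac{MV(\lambda+\Gamma)}{k_s\lambda}. \tag{14}
$$

*Step 3: Chaining.* Let $c_s=1+2.1(s+1)$. Since $u\ge1$, it holds that $x_{2^{s+1}}\le uc_s$. For $s<S$, average (12) with $k=2^{s+1}$ over $i\sim w^{(k_s)}$ and $j\sim w^{(k_{s+1})}$. Both $k_s$ and $k_{s+1}$ are at least $2^s$, so (14) gives

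$$
\langle w^{(k_{s+1})}-w^{(k_s)},\xi\rangle\le8\sqrt{2^{-s}c_s\,\gamma V(\lambda+\Gamma)}+\frac{uc_s}{n}. \tag{15}
$$

With $\kappa=\sum_{s\ge0}2^{-s/2}=2+\sqrt2$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{s\ge0}\sqrt{2^{-s}c_s}\Big)^2\le\kappa\,(\kappa+2.1\kappa^2)<100 .
$$

Also, $c_s\le4\cdot2^s$ and $2^S<2M$, so $\sum_{s<S}c_s\le8M$. Each term in the maximum defining $\Gamma$ is a sum of consecutive left-hand sides of (15). Therefore

$$
\Gamma\le80\sqrt{\gamma V(\lambda+\Gamma)}+8\gamma\lambda
\le\frac V2+3208\,\gamma\,(\lambda+\Gamma)
\le\frac V2+\frac{\lambda+\Gamma}{2},
$$

that is, $\Gamma\le V+\lambda$.

The left-hand side of (13) is positive. Taking $k=1$ gives $\langle w,R\rangle-R_1\le\lambda+\Gamma\le2\lambda+V$. By (7), $\mathcal E(w)\le2\lambda$. ∎

## Appendix D: Proof of Theorem 3

*Proof of (3).* Let $\tau=0.08\sqrt{nu}$. If $\tau>b$, then $60\sqrt{u/n}>1$ and (3) is trivial. Otherwise, fix the integer $S\ge0$ for which $\tau/2<\beta_S\le\tau$.

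Write $\mu_s=G_{\beta_s}$, and let $\pi_{S+1}$ be the point mass at the auxiliary index $0$. For $s=S,S-1,\dots,0$, apply Lemma 1 with $\beta=\beta_s$ and $\pi=\pi_{s+1}$. Denote the resulting prior and random variable by $\pi_s$ and $U_s$, and set

$$
\Phi_s=\langle\mu_s,\xi\rangle+\frac{3}{5\beta_s}\mathsf D(\mu_s\|\pi_s).
$$

In (5), choose $\nu=\pi_{S+1}$ when $s=S$, and $\nu=\mu_{s+1}$ when $s<S$. Since $\rho\le1$ and $\beta_s=2\beta_{s+1}$,

$$
\Phi_S\le\frac{15\beta_S}{n}+\frac{3U_S}{5\beta_S},\qquad
\Phi_s\le\Phi_{s+1}+\frac{15\beta_s}{n}\rho(\mu_{s+1},\mu_s)+\frac{3U_s}{5\beta_s}\quad(s<S). \tag{16}
$$

Let $v_s=\sum_j\mu_s(j)\|h_j-h_w\|^2$, so that $V(w)=\sum_{s\ge0}2^{-s-1}v_s$. By (8) and the triangle inequality, $\rho(\mu_{s+1},\mu_s)\le8(v_s+v_{s+1})$. Consequently,

$$
\sum_{s\ge0}\frac{15\beta_s}{n}\rho(\mu_{s+1},\mu_s)
\le\frac{120\,b}{n}\sum_{s\ge0}2^{-s}(v_s+v_{s+1})
\le\frac{720\,b}{n}V(w)=V(w).
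$$

Summing (16) and using $\langle\mu_s,\xi\rangle\le\Phi_s$ gives, for every $s\le S$,

$$
\langle\mu_s,\xi\rangle\le V(w)+\frac{15\beta_S}{n}+\sum_{i=s}^S\frac{3U_i}{5\beta_i}.
$$

The indices $s>S$ have total weight $2^{-S-1}=360\beta_S/n$ in (2), and $\xi_j\le1$ for all $j$. Averaging over $s$ therefore yields

$$
\langle w,\xi\rangle\le V(w)+\frac{375\beta_S}{n}+\sum_{i=0}^S\omega_iU_i,\qquad
\omega_i=\frac{3(1-2^{-i-1})}{5\beta_i}. \tag{17}
$$

The coefficients $\omega_i$ are positive and deterministic, and their sum $\Omega$ is at most $6/(5\beta_S)$. Convexity of the exponential gives $\mathbb E\exp(\sum_i\omega_iU_i/\Omega)\le1$. Hence $\sum_i\omega_iU_i\le\Omega u$ with probability at least $1-\delta$. On that event, (7) and (17) give

$$
\mathsf R(h_w)-\langle w,L\rangle=\langle w,\xi\rangle-V(w)\le\frac{375\,\tau}{n}+\frac{12\,u}{5\tau}=60\sqrt{\frac un}.
$$

*Proof of (4).* Let $F(\beta)=-\log\sum_jQ_je^{-\beta L_j}$. Direct differentiation gives $F'(\beta)=\langle G_\beta,L\rangle$. This classical identity is the relative entropy case of the differential equation for the normalization function in [14, Theorem 4]. Moreover, $F(0)=0$, and $F''(\beta)$ is the negative of the variance of $L$ under $G_\beta$. Thus $F'$ is nonincreasing.

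The interval $[\beta_{s+1},\beta_s]$ has length $2^{-s-1}b$. For every $p\in\triangle_M$, it follows that

$$
\langle w,L\rangle=\sum_{s\ge0}2^{-s-1}F'(\beta_s)\le\frac1b\int_0^bF'(\beta)\,d\beta=\frac{F(b)}{b}\le\langle p,L\rangle+\frac{\mathsf D(p\|Q)}{b},
$$

where the last step is (9). Choose a minimizer $p$ in (4), which does not depend on the sample. By Hoeffding's inequality,

$$
\langle p,L\rangle\le\langle p,R\rangle+\sqrt{\frac{\log(2/\delta)}{2n}}
$$

with probability at least $1-\delta/2$. A union bound with (3) at level $\delta/2$ gives (4). ∎

## Appendix E: Proof of Lemma 1

Define a Markov kernel from $\{0,\dots,M\}$ to $[M]$ by

$$
K(k\mid j)\propto Q_k\exp\left(-\beta R_k-\frac{5\beta^2\rho_{jk}}{n}\right).
$$

The kernel does not depend on the sample. Let $\pi\otimes K$ be the joint law $\pi_jK(k\mid j)$, and let $\pi'$ be its second marginal. Set

$$
U^{\pm}=\log\sum_{j,k}\pi_jK(k\mid j)\exp\left(\pm5\beta(\xi_k-\xi_j)-\frac{25\beta^2\rho_{jk}}{n}\right),\qquad
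U=\frac{2U^++U^-}{3}.
$$

Inequality (10) with $t=5\beta$ gives $\mathbb Ee^{U^\pm}\le1$. By convexity, $\mathbb Ee^U\le1$.

Fix a sample and a vector $\nu$. Assume that $I=\mathsf D(\nu\|\pi)$ is finite, since (5) is otherwise trivial. Write

$$
\Delta=\beta\big(\langle G_\beta,\xi\rangle-\langle\nu,\xi\rangle\big),\qquad
B=\frac{\beta^2}{n}\rho(\nu,G_\beta),\qquad
J=\mathsf D(\nu\times G_\beta\,\|\,\pi\otimes K),
$$

where $\nu\times G_\beta$ is the product measure. The quantity $J$ is finite because $K(\cdot\mid j)$ has full support on $[M]$. Two inequalities relate $\Delta$ and $J$.

First, apply (9) to $\nu\times G_\beta$ and $\pi\otimes K$, with the exponent that defines $U^+$. Dividing by $5$ gives

$$
\Delta\le5B+\frac{J+U^+}{5}. \tag{18}
$$

Second, let $g_{jk}=\beta(\xi_k-\xi_j)+5\beta^2\rho_{jk}/n$. For fixed $j$, the product $K(k\mid j)e^{g_{jk}}$ is proportional to $Q_ke^{-\beta L_k}$. Therefore, by Jensen's inequality,

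$$
\log\frac{G_\beta(k)}{K(k\mid j)}=g_{jk}-\log\sum_lK(l\mid j)e^{g_{jl}}\le g_{jk}-\sum_lK(l\mid j)\,g_{jl}.
$$

Averaging over $\nu\times G_\beta$ and adding $I$ gives

$$
J\le I+\Delta+5B+\langle\nu\otimes K,-g\rangle .
$$

The exponent that defines $U^-$ is $-5g_{jk}$, and $\mathsf D(\nu\otimes K\,\|\,\pi\otimes K)=I$. Hence (9) gives $5\langle\nu\otimes K,-g\rangle\le I+U^-$, and

$$
J\le\frac65I+\Delta+5B+\frac{U^-}{5}. \tag{19}
$$

Adding twice (18) to (19) yields

$$
\Delta+\frac35J\le\frac65I+15B+\frac35U .
$$

Relative entropy does not increase under marginalization, so $\mathsf D(G_\beta\|\pi')\le J$. Division by $\beta$ gives (5). ∎

## Appendix F: Proof of Theorem 4

All instances below have $Y=0$ and $h_j=\sqrt{1/4+z_j}$, where $z_j$ is a function of $x$ with $|z_j|\le1/8$. Thus $\ell_j=1/4+z_j$. Pointwise,

$$
h_w^2\ge h_w-\tfrac14,\qquad h_j-\tfrac14=h_j^2-\big(h_j-\tfrac12\big)^2,\qquad \big|h_j-\tfrac12\big|\le2|z_j| .
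$$

It follows that

$$
\mathsf R(h_w)\ge\frac14+\sum_jw_j\,\mathbb E\big[z_j-4z_j^2\big]. \tag{20}
$$

*Step 1: Instances with deterministic scores.* Let $z_1=0$, and let $z_2,\dots,z_M$ be constants in $[a/8,1/8]$. Then $L_j=R_j=1/4+z_j$ surely, and (20) gives

$$
\mathcal E(w)\ge\frac12\sum_jw_jz_j\ge\frac a{16}(1-w_1).
$$

By (6), on every input $L$ of this form the rule satisfies

$$
\sum_{j\ge2}w_j\le\frac{(M-1)a}{4} \tag{21}
$$

with probability at least $1/2$ over its internal randomization.

*Step 2: An unlucky sample.* Let $X\in\{-1,1\}$ have mean $-a$. Let $\bar X$ be the sample mean and let $\mathcal A=\{\bar X\ge a\}$. Consider the alternative law on $\{-1,1\}$ with mean $a'=a+n^{-1/2}<1$. Under it, $\bar X$ has variance at most $1/n$, so Cantelli's inequality shows that $\mathcal A$ has probability at least $1/2$.

The $\chi^2$-divergence of the alternative law from the original one is $(a+a')^2/(1-a^2)$. A change of measure and the Cauchy–Schwarz inequality give

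$$
\frac14\le\Pr(\mathcal A)\left(1+\frac{(a+a')^2}{1-a^2}\right)^n
\le\Pr(\mathcal A)\exp\left(\frac{256}{255}\Big(1+\frac{\sqrt u}{8}\Big)^2\right).
$$

Since $u\ge\log100>4.6$, it holds that $\sqrt u\le u/2$. The exponent is thus at most $1.01+0.15u$, which is less than $u-\log16$. Therefore

$$
\Pr(\mathcal A)>4\delta . \tag{22}
$$

*Step 3: Hiding the best predictor.* Let $\Lambda$ be the law of $\bar X/8$ given $\mathcal A$. It is supported on $[a/8,1/8]$. Keep the law of $X$ from Step 2, and draw a dictionary independently of the sample as follows. Set $z_1=0$. Draw $k$ uniformly from $\{2,\dots,M\}$ and set $z_k(x)=x/8$. For $j\notin\{1,k\}$, let the $z_j$ be constants drawn independently from $\Lambda$.

Given $\mathcal A$ and $k$, the variables $L_j-1/4$ with $j\ge2$ are independent with common law $\Lambda$. Hence, given $\mathcal A$, the index $k$ is uniform and independent of $(L,w)$. Moreover, $L$ has the form considered in Step 1, so (21) holds with conditional probability at least $1/2$. Under (21), at least half of the indices $j\ge2$ satisfy $w_j\le a/2$. By (22),

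$$
\Pr\left(w_k\le\frac a2\right)\ge\frac{\Pr(\mathcal A)}{4}>\delta .
$$

For every dictionary in this construction, $R_k=1/4-a/8$, and the terms with $j\ne k$ in (20) are nonnegative. Whenever $w_k\le a/2$, it follows that

$$
\mathcal E(w)\ge\frac a8-w_k\left(\frac a8+\frac1{16}\right)\ge\frac{a-w_k}{8}\ge\frac a{16}.
$$

The probability of this event exceeds $\delta$ on average over the dictionary. It therefore exceeds $\delta$ for at least one fixed dictionary. ∎

## Appendix G: Proof of Lemma 2

The proof is the usual shattering argument. Let $d=\min\{n,\lfloor\log_2M\rfloor\}$, and let $X$ be uniform on $[n]$. For $\sigma\in\{0,1\}^d$, let $h^\sigma(i)=\sigma_i$ for $i\le d$ and $h^\sigma(i)=0$ otherwise. The dictionary consists of these $2^d$ functions, repeated as needed to reach size $M$. Draw $\sigma$ uniformly and set $Y=h^\sigma(X)$. The best risk is zero, and

$$
\mathcal E(w)=\frac1n\sum_{i\le d}\big(h_w(i)-\sigma_i\big)^2\le\frac dn .
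$$

Each $i\le d$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. Given its absence, $\sigma_i$ is uniform and independent of $w$, so the expected squared error at $i$ is at least $1/4$. Thus $\mathbb E\,\mathcal E(w)\ge d/(16n)$. Together with $\mathcal E(w)\le d/n$, this implies

$$
\Pr\left(\mathcal E(w)>\frac d{32n}\right)\ge\frac1{32}>\delta .
$$

The same inequality holds for some fixed $\sigma$, so $\Psi\ge d/(32n)$. The claim follows from $d\ge\frac12\min\{n,\log M\}$. ∎
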